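\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\ep}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\pc}{p_{\rm c}}
\newcommand{\pg}{p_{\rm g}}
\newcommand{\po}{p_{\rm o}}
\newcommand{\mg}{m_{\rm g}}
\newcommand{\Vg}{V_{\rm g}}
\newcommand{\wg}{w_{\rm g}}
\newcommand{\Sg}{S_{\rm g}}
\newcommand{\thg}{\theta_{\rm g}}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

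\title{Every Equilibrium Is Robust:\\ Gradient Conjugate Priors on the Output Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient conjugate prior (GCP) networks, which fit Student's t-distribution to contaminated labels and recover the ground truth mean and variance from the fit. Their robustness has been analyzed for one input at a time. We analyze the weights, which all inputs share. Suppose the conjugate prior is placed on the output weights of a network whose $d$ features can express the Gaussian ground truth. We prove that {\em every} equilibrium of the learning process is then within $O(\ep)$ of the ground truth in Hellinger distance, where $\ep$ is the proportion of outliers. The inputs and the input-dependent outliers are arbitrary, and the constant depends neither on the network nor on the range of the variance. A similar statement holds for finite training sets. A conventional output layer, in contrast, can have stable equilibria with arbitrarily large error, however small $\ep>0$ is. Further, a preconditioned GCP update reaches squared error $\ep^2+\sqrt{d/n}$ in one pass over $n$ samples, although it fits of order $d^2$ parameters. We show that the minimax rate is $\ep^2+\min\{1,\sqrt{d/n},d^2/n\}$ and that it is attained in polynomial time. Both rates hold up to logarithmic factors in the sampling term.
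\end{abstract}

\section{Introduction}

A regression network that reports its uncertainty has to learn two functions of the input $x$, the mean $\mg(x)$ and the variance $\Vg(x)$ of the label. Wrong labels make this difficult. A large residual may come from an outlier, from a noisy region, or from a mean that is not yet learned, and these three causes call for different updates. Losses that discount large residuals are nonconvex, so the network may settle on the wrong explanation and remain there.

We consider a Gaussian {\em ground truth distribution} $\pg(y|x)=\cN(\mg(x),\Vg(x))$ observed through Huber's {\em contaminated distribution}~\cite{Huber}
\begin{equation}\label{eqHuber}
 \pc(y|x)=(1-\ep)\pg(y|x)+\ep\po(y|x).
\end{equation}
Nothing is assumed about the {\em outliers distribution} $\po(y|x)$ or about the distribution of $x$.

Gurevich and Stuke~\cite{GS18,GS19} proposed to reconstruct $\mg$ and $\Vg$ by a gradient conjugate prior (GCP) network, trained once with an ordinary optimizer. Their theorems concern a dynamical system for the outputs at a single fixed input. As observed in~\cite[Remark~2.1]{GS19}, equilibria of this system give equilibria for the weights. A guarantee for a trained network needs the opposite implication. The weights come to rest as soon as the gradients from different inputs cancel, and one has to know that this cannot happen far from the ground truth.

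Our contributions are the following. {\bf 1.} We identify an output layer for which it cannot happen. All equilibria of the weights have error $O(\ep)$ (Theorem~\ref{thEquilibria}), and this persists, up to a sampling error, for deep networks on finite training sets (Theorem~\ref{thSample}). With a conventional output layer the statement is false (Theorem~\ref{thSpurious}). {\bf 2.} We prove that a closed-form GCP update learns both the mean and the variance in one pass, from any initial point, for adaptively chosen inputs and any fixed $\ep<1/2$ (Theorem~\ref{thOnePass}). {\bf 3.} We determine the minimax rate of the problem up to logarithms and attain it in polynomial time. The one-pass update itself is optimal for $d\le n\le d^3$ (Theorem~\ref{thMinimax}).

\subsection{Main idea}\label{subsecIdea}

A GCP network describes each label by Student's t-distribution with $2\alpha$ degrees of freedom. Its loss is
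\begin{equation}\label{eqLoss}
 \ell=\Bigl(\alpha+\frac12\Bigr)\ln\bigl(2\sigma+(y-m)^2\bigr)-\alpha\ln(2\sigma)+\ln\frac{\sqrt\pi\,\Gamma(\alpha)}{\Gamma(\alpha+1/2)}.
\end{equation}
The {\em prognostic} mean and variance of~\cite{GS19} are $m$ and $V:=2\sigma/k(\alpha)$, where $k=k(\alpha)>0$ solves
\begin{equation}\label{eqk}
 (2\alpha+1)\,\bbE\frac{Z^2}{k+Z^2}=1,\qquad Z\sim\cN(0,1).
\end{equation}
In the notation of~\cite{GS19}, $k=2(\alpha-A(\alpha))$. By~\cite[Lemma~3.1]{GS18}, $k(\alpha)$ is unique and continuously differentiable, and $2\alpha-2<k(\alpha)<2\alpha$.

Let $\phi(x)\in\bbR^d\setminus\{0\}$ be the features computed by the hidden layers. We let the network output $m$ and $V$ through the {\em conjugate output layer}
\begin{equation}\label{eqLayer}
 m(x)=w^\top\phi(x),\qquad V(x)=\kappa^{-1}\phi(x)^\top S\phi(x),
\end{equation}
and substitute $2\sigma=k(\alpha)V$ into~\eqref{eqLoss}. The output weights are $\theta=(w,S)$, where $S$ is positive definite, and $\kappa>0$ is a constant. If $\alpha$ is constant and $\kappa=k(\alpha)$, then $e^{-\ell}$ is the marginal density of $\mathbf w^\top\phi(x)$ under the normal-gamma prior $\mathbf w|\boldsymbol\tau\sim\cN(w,S/\boldsymbol\tau)$, $\boldsymbol\tau\sim\chi^2_{2\alpha}$. Thus the prior that~\cite{GS19} puts on the mean of each label is now put on the output weights.

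The property of~\eqref{eqLayer} that we use is that the variance can represent the {\em square} of any error in the mean. If $\thg=(\wg,\Sg)$ encodes the ground truth and $\Delta:=\wg-w$, the weights can move along the curve
\begin{equation}\label{eqCurve}
 w_s=w+s\Delta,\qquad S_s=(1-s)S+s\Sg+s(1-s)\Delta\Delta^\top,\qquad s\in[0,1].
\end{equation}
This is a straight segment in the {\em moment coordinates} $(w,S+ww^\top)$. Its last term temporarily enlarges the variance exactly at those inputs where the mean is wrong. We show that the expected loss initially decreases along~\eqref{eqCurve} at {\em every input simultaneously}, whatever the outliers are, except at inputs where the fit is already within $O(\ep)$ of the ground truth. There it increases at a rate of at most $O(\ep^2)$. Hence the gradients from different inputs can cancel only near the ground truth. This is Lemma~\ref{lKey}, from which all our upper bounds follow.

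The resulting algorithm is summarized in Appendix~\ref{appAlgorithm}.

\subsection{Related work}

The closest work is~\cite{GS19}. It finds the equilibrium at one input for a fixed outliers distribution as $\ep\to0$. It also obtains an exponentially small error in the mean when the equilibrium is held fixed, which forces the outliers to escape to infinity. For arbitrary outliers, an error of order $\ep$ is unavoidable~\cite{Huber,CGR}. The same marginal likelihood underlies deep evidential regression~\cite{Amini}. Without inputs and with fixed $\alpha$, uniqueness of the t-estimate of location and scale is classical~\cite{Copas,KentTyler}. It is explained by geodesic convexity~\cite{AMR}, which suggested~\eqref{eqCurve}: for $\kappa=k(\alpha)$, this curve traces a geodesic of the hyperbolic half-plane $(m,\sqrt{2\sigma})$ at each input. The effect of estimating $\alpha$ is studied in~\cite{Lucas,Ng}. The layer~\eqref{eqLayer} itself is familiar from random coefficient regression~\cite{HH} and Bayesian last layers~\cite{Harrison}.

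For arbitrary inputs, Chen, Koehler, Moitra, and Yau~\cite{CKMY} estimate a linear mean with error $O(\ep\sqrt{\ln(1/\ep)})$ times a uniform subgaussian bound on the noise, and show that convex losses cannot do so. They alternate least squares with a semidefinite program, prove that the stationary points of this scheme are good for $\ep<1/3$, and use a sum-of-squares relaxation for larger $\ep$. They do not estimate a variance function. The landscape results of~\cite{MBM} for nonconvex robust regression need well spread inputs and a fixed scale. Under distributional assumptions on the inputs, clean inputs can allow errors below $\ep$, though with computational barriers~\cite{DGKPX}. The $\rho$-estimators of~\cite{BBS} are robust in Hellinger distance in great generality, but do not come with efficient algorithms.

Joint learning of mean and variance is delicate even without outliers, and several reweightings and reparametrizations have been proposed~\cite{Seitzer,Stirn,Immer}. Near-optimal parameter estimates for a quadratic variance are given in~\cite{Baby} for Gaussian inputs, a matrix of rank one, and clean labels. We are not aware of a published guarantee for all equilibria of a mean-variance network under~\eqref{eqHuber}, or of a published efficient method that reconstructs both functions at the optimal rate for arbitrary inputs and outliers.

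Our online arguments borrow known tools. Rank-one updates of a Gaussian appear in confidence-weighted learning~\cite{CW}, and the Kullback--Leibler (KL) potential is standard for natural gradient and mirror descent~\cite{RM,SoftBayes}. For $n>d^3$ we use continuous exponential weights~\cite{Cover,KV} with a penalized linear surrogate in the spirit of~\cite{MetaGrad}.

\section{The GCP approach for the output weights}\label{secGCP}

\subsection{GCP update}

The GCP update is a gradient step on the KL divergence from the frozen posterior to the prior. By~\cite[Lemma~2.1]{GS18}, it coincides with a gradient step on~\eqref{eqLoss}, and we take the latter as the definition. Set
\begin{equation}\label{eqScores}
 z:=\frac{y-m}{\sqrt{\kappa V}},\qquad b:=\frac{k(\alpha)}{\kappa},\qquad
 \psi:=\frac{(2\alpha+1)z}{b+z^2},\qquad \chi:=z\psi-1.
\end{equation}
Then $\partial_m\ell=-\psi/\sqrt{\kappa V}$ and $\partial_V\ell=-\chi/(2V)$, so that
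\begin{equation}\label{eqGradient}
 \nabla_w\ell=-\frac{\psi\,\phi}{\sqrt{\phi^\top S\phi}},\qquad
 \nabla_S\ell=-\frac{\chi\,\phi\phi^\top}{2\,\phi^\top S\phi}.
\end{equation}

We fix $\bar\alpha\ge1/2$ and $\bar\ep<1/(2\bar\alpha+1)$. Throughout, $c$ and $C$, with or without indices, are positive constants that depend {\em only} on $\bar\alpha$ and $\bar\ep$.

\begin{condition}\label{condAlpha}
For all $x$, the value $\alpha=\alpha(x)$ satisfies $1/2\le\alpha\le\bar\alpha$ and $1\le k(\alpha)/\kappa\le2\alpha$.
\end{condition}

This covers two cases. First, $\alpha$ may be a constant, with $\kappa=k(\alpha)$. The choice $\alpha=\bar\alpha=1/2$ allows any $\bar\ep<1/2$, beyond which the ground truth cannot be told from the outliers. Second, with $\kappa=1$, the function $\alpha(x)$ may be learned by a network with values in $[3/2,\bar\alpha]$. In all cases $c\le\kappa\le C$.

For $B\ge2$, let
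$$
 \Theta_B:=\{(w,S):\ S\succeq B^{-1}I,\ |w|^2+\tr S\le Bd\},
$$
and let $\Theta_\infty$ consist of all $(w,S)$ with $S\succ0$. These sets are convex, both in $(w,S)$ and in the moment coordinates. Our statistical bounds depend on $B$ at most logarithmically.

\begin{condition}\label{condTruth}
The functions $\mg,\Vg$ are given by~\eqref{eqLayer} with some $\thg=(\wg,\Sg)\in\Theta_B$, and the total variation distance satisfies $\TV(\pc(\cdot|x),\pg(\cdot|x))\le\ep(x)\le\bar\ep$ for all $x$.
\end{condition}

Model~\eqref{eqHuber} satisfies this inequality with $\ep(x)=\ep$. We measure the error at an input by
\begin{equation}\label{eqD}
 D:=\mu^2+(r-1)^2,\qquad \mu:=\frac{\mg-m}{\sqrt{\kappa V}},\qquad r:=\sqrt{\frac{\Vg}{V}}.
\end{equation}
It dominates the squared Hellinger distance $h^2(p,q):=1-\int\sqrt{pq}$ from the fit to the ground truth:
\begin{equation}\label{eqHellinger}
 h^2:=h^2(\cN(m,V),\pg)=1-\sqrt{\frac{2r}{1+r^2}}\;e^{-\frac{(m-\mg)^2}{4(V+\Vg)}}\le(r-1)^2+\frac{\kappa\mu^2}{4}\le CD.
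\end{equation}
Unlike $h^2$, the error $D$ is unbounded for overconfident predictions.

\begin{remark}\label{remApprox}
The features need not express the true Gaussian $p_*$ exactly. Suppose $p_*$ is contaminated at level $\ep$ and lies within total variation $\ep_{\rm a}(x)\le\bar\ep-\ep$ of some $\pg$ of the form~\eqref{eqLayer}. Then Condition~\ref{condTruth} holds with $\ep(x)=\ep+\ep_{\rm a}(x)$. Since $\TV^2\le2h^2$, the triangle inequality carries our Hellinger bounds over to the mean squared total variation distance from the fit to $p_*$.
\end{remark}

\subsection{Explicit dynamical system}

As the learning rate tends to zero, the output weights follow the system
\begin{equation}\label{eqODE}
 \dot w=\bbE\left[\frac{\psi\,\phi}{\sqrt{\phi^\top S\phi}}\right],\qquad
 \dot S=\bbE\left[\frac{\chi\,\phi\phi^\top}{2\,\phi^\top S\phi}\right],
\end{equation}
projected onto $\Theta_B$ if $B<\infty$. The expectations are over $x$ and $y\sim\pc(\cdot|x)$. The integrands are bounded for each $\theta$, so no moment assumptions are needed. We call $\theta\in\Theta_B$ an {\em equilibrium} if
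\begin{equation}\label{eqEquilibrium}
 \langle\bbE\nabla_\theta\ell,\ \theta'-\theta\rangle\ge0\quad\text{for all }\theta'\in\Theta_B.
\end{equation}
This includes all critical points and all constrained local minima. For $B<\infty$, equilibria exist by compactness.

\begin{remark}
If the hidden weights and $\alpha$ are trained too, every equilibrium of the whole network satisfies~\eqref{eqEquilibrium} with its final features. Thus our results on equilibria apply at any depth, with Condition~\ref{condTruth} referring to those features.
\end{remark}

\section{Absence of spurious equilibria}\label{secEquilibria}

In this section, we show that system~\eqref{eqODE} can come to rest only near the ground truth. The initial velocity of the curve~\eqref{eqCurve} is $(\Delta,\Sg+\Delta\Delta^\top-S)$. By~\eqref{eqGradient}, the derivative of $\ell$ along it equals $-G$, where
\begin{equation}\label{eqG}
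 G:=\mu\psi+\frac{u-1}{2}\,\chi,\qquad u:=\mu^2+r^2.
\end{equation}

\begin{lemma}\label{lKey}
Let $\alpha$ satisfy Condition~\ref{condAlpha}. For all $m,\mg\in\bbR$, all $V,\Vg>0$, and every distribution $\pc$ with $\TV(\pc,\cN(\mg,\Vg))\le\ep\le\bar\ep$,
\begin{equation}\label{eqKey}
 \bbE_{y\sim\pc}G\ \ge\ c_0D-C_0\,\ep^2\min\{1,r^2\}.
\end{equation}
\end{lemma}

The lemma is global: neither $m-\mg$ nor $V/\Vg$ is restricted.

\begin{theorem}\label{thEquilibria}
Let Conditions~\ref{condAlpha} and~\ref{condTruth} hold with $2\le B\le\infty$, and let the distribution of $x$ be arbitrary.
\begin{enumerate}
\item Every equilibrium satisfies
\begin{equation}\label{eqMain}
 \bbE_x\,\frac{(m-\mg)^2+(\sqrt V-\sqrt{\Vg})^2}{V}\le C\,\bbE_x\ep(x)^2,\qquad \bbE_xh^2\le C\,\bbE_x\ep(x)^2.
\end{equation}
\item Let $\bbE|\phi|^2<\infty$, and multiply the gradient of each sample by its current variance, i.e., replace $\bbE\nabla_\theta\ell$ in~\eqref{eqEquilibrium} by $\bbE[V\nabla_\theta\ell]$. Then every equilibrium satisfies
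\begin{equation}\label{eqMainWeighted}
 \bbE_x\bigl[(m-\mg)^2+(\sqrt V-\sqrt{\Vg})^2\bigr]\le C\,\bbE_x\bigl[\ep(x)^2\Vg(x)\bigr].
\end{equation}
\end{enumerate}
\end{theorem}

Both statements and Lemma~\ref{lKey} are proved in Appendix~\ref{appKey}. The weighting in item~2 is the one proposed in~\cite{Seitzer} for the Gaussian loss. Since $h^2\le1$, the Hellinger bound is informative only for small $\ep$. Bound~\eqref{eqMainWeighted} is informative for every $\ep\le\bar\ep$, and for $\alpha=1/2$ it shows that no equilibrium breaks down below the level $1/2$.

Next, we consider a finite training set, on which the hidden weights $v$ are trained as well. Now the network can lower its loss by interpolating a few labels and letting the variance collapse on them. A small penalty prevents this. We use
\begin{equation}\label{eqEmpirical}
 \cL_n(v,\theta):=\frac1n\sum_{i=1}^n\ell(x_i,y_i;v,\theta)-\lambda\ln\det S.
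\end{equation}

\begin{condition}\label{condNetwork}
The hidden weights range over $[-1,1]^P$, and $B<\infty$. For every $x$, the functions $\phi(x;v)$ and $\alpha(x;v)$ are $B$-Lipschitz in $v$ with respect to the maximum norm, $|\phi(x;v)|\ge1$, and Condition~\ref{condAlpha} holds for all $v$.
\end{condition}

A constant feature ensures $|\phi|\ge1$. ReLU networks with bounded inputs and weights satisfy the Lipschitz requirement with $\ln B$ of the order of the depth, up to logarithmic factors.

\begin{theorem}\label{thSample}
Let Condition~\ref{condNetwork} hold, let the samples be i.i.d., and let $\delta\in(0,1)$. Choose
$$
 \lambda\ge C_*\,\frac{(P+d^2)\ln(Bdn)+\ln(1/\delta)}{n}
$$
with a sufficiently large constant $C_*$. With probability at least $1-\delta$, the following is true simultaneously for all $v$, all $\theta\in\Theta_B$, and all $\xi\ge0$. Suppose that the features $\phi(\cdot;v)$ satisfy Condition~\ref{condTruth}, possibly except on a set of inputs of probability at most $\lambda/C_*$, and that
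\begin{equation}\label{eqApproxEq}
 \langle\nabla_\theta\cL_n(v,\theta),\theta'-\theta\rangle\ge-\xi|\theta'-\theta|\quad\text{for all }\theta'\in\Theta_B.
\end{equation}
Then, for a new input $x$,
$$
 \bbE_xD\le C\bigl(\bbE_x\ep(x)^2+\lambda d+\xi Bd\bigr).
$$
\end{theorem}

The proof is in Appendix~\ref{appSample}. The theorem covers any optimizer, any initialization, and any number of epochs, provided the final gradient is small in the sense of~\eqref{eqApproxEq}.

The form of the output layer is essential. In the next theorem, the scale is a positive function of a linear output, as is common in practice, and the ground truth is represented exactly.

\begin{theorem}\label{thSpurious}
Let $\alpha=1/2$, $m(x)=w_0+w_1x$, and $2\sigma(x)=g(s_0+s_1x)$, where $g$ is the exponential or the softplus function. Let $x$ take the values $-1,0,1$ with probabilities $\frac18,\frac34,\frac18$, and let $\pg=\cN(0,1)$, $\po=\cN(Rx,1)$ in~\eqref{eqHuber}. For each $\ep\in(0,1/2)$ and all sufficiently large $R$, the loss $\bbE\ell$ has a local minimum with positive definite Hessian at which
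$$
 m(\pm1)=\pm R+o(1),\qquad V(\pm1)=O(1)\qquad\text{as }R\to\infty.
$$
In particular, $\bbE_xD\to\infty$ and $\bbE_xh^2\ge1/4-o(1)$.
\end{theorem}

The proof is in Appendix~\ref{appSpurious}. At this stable equilibrium, the model follows the outliers and rejects the correct labels on a quarter of the inputs. On the same features $\phi=(1,x)$, the conjugate layer approximates the ground truth by $\wg=0$, $\Sg={\rm diag}(\kappa,1/B)$. By Remark~\ref{remApprox}, for large $B$ all its equilibria have error $O(\ep+1/B)$, uniformly in $R$.

\begin{remark}
The proof of Theorem~\ref{thEquilibria} only needs the pair $(m,m^2+\kappa V)$ to be able to move straight towards the ground truth. Another model with this property is a weighted ensemble of networks, with bounded outputs and variances bounded below, whose pairs $(m,m^2+\kappa V)$ are averaged before the loss is applied. For $\kappa=1$, this is the usual mixture variance. Suppose that some network of the given architecture represents the ground truth, and that no new member of small weight lowers the loss to first order. Then the ensemble satisfies~\eqref{eqMain}, with no condition on its current features.
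\end{remark}

\section{Prognostic mean and variance after one pass}\label{secOnePass}

We now ask how quickly the ground truth can be reached. Preconditioning~\eqref{eqGradient} by the Fisher metric of $\cN(w,S)$ gives the update
\begin{equation}\label{eqUpdate}
 w_{t+1}=w_t+\eta_t\psi_t\frac{S_t\phi_t}{\sqrt{\phi_t^\top S_t\phi_t}},\qquad
 S_{t+1}=S_t+\eta_t\chi_t\frac{S_t\phi_t\phi_t^\top S_t}{\phi_t^\top S_t\phi_t},
\end{equation}
where $\phi_t=\phi(x_t)$. It takes $O(d^2)$ operations. Since $\chi_t\ge-1$, the matrix stays positive definite for $\eta_t<1$, and no projection is used.

In this section the feature map is fixed. The input $x_t$, the learning rate $\eta_t$, the value $\alpha_t$, and the distribution of $y_t$ may depend on the entire past. Condition~\ref{condTruth} is understood conditionally on the past and on $x_t$, with a fixed $\thg$ and a constant bound $\ep\le\bar\ep$. We write $m_t,V_t,D_t$ for the prediction at $x_t$ and its error before $y_t$ is revealed, and set
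$$
 \Phi_t:={\rm KL}\bigl(\cN(\wg,\Sg)\,\|\,\cN(w_t,S_t)\bigr).
$$

\begin{theorem}\label{thOnePass}
Let Conditions~\ref{condAlpha} and~\ref{condTruth} hold. There is $\eta_0=\eta_0(\bar\alpha,\bar\ep)>0$ such that the following hold for every initial point $(w_1,S_1)\in\Theta_\infty$ and every $\eta\in(0,\eta_0]$.
\begin{enumerate}
\item If $\eta_t=\eta$, then
\begin{equation}\label{eqOnePass}
 \frac1n\sum_{t=1}^n\bbE D_t\le C\Bigl(\ep^2+\eta+\frac{\Phi_1}{\eta n}\Bigr).
\end{equation}
\item Let $|\mg|\le R$, $\Vg\le R^2$, and $\eta_t=\eta\min\{1,V_t/R^2\}$. Let $\bar m_t,\bar V_t$ be the predictions clipped to $[-R,R]$ and $[0,R^2]$. Then
$$
 \frac1n\sum_{t=1}^n\bbE\Bigl[(\bar m_t-\mg(x_t))^2+\bigl(\bar V_t^{1/2}-\Vg(x_t)^{1/2}\bigr)^2\Bigr]
 \le C\Bigl(\frac{\ep^2+\eta}{n}\sum_{t=1}^n\bbE\Vg(x_t)+\frac{R^2\Phi_1}{\eta n}\Bigr).
$$
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{appOnePass}. It rests on the fact that~\eqref{eqUpdate} changes only one marginal of $\cN(w,S)$. Therefore, the change of $\Phi_t$ is determined by the outputs at the single input $x_t$, where Lemma~\ref{lKey} applies. The dimension enters only through $\Phi_1$.

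If $w_1=0$, $S_1=BI$, and $\thg\in\Theta_B$, then $\Phi_1\le d\ln B$. For $n\ge Cd\ln B$, the choice $\eta=\sqrt{d\ln B/n}$ turns the right-hand side of~\eqref{eqOnePass} into $C(\ep^2+\sqrt{d\ln B/n})$. Hence $O(d\ln B)$ samples suffice for constant accuracy, although $S$ has of order $d^2$ entries and its condition number may be of order $B^2d$. The value of $\ep$ is not used.

To see that this cannot be improved, take $\alpha=\bar\alpha=1/2$, $\kappa=k(1/2)$, and define the minimax risk
$$
 \cR:=\inf_{\hat p}\ \sup\ \bbE\,\bbE_x\,h^2\bigl(\hat p(\cdot|x),\pg(\cdot|x)\bigr).
$$
The infimum is over all, possibly randomized, estimators of a conditional density from $n$ i.i.d.\ samples with labels~\eqref{eqHuber}. The supremum is over all distributions of $\phi(x)$, all $\thg\in\Theta_B$, and all $\po$.

\begin{theorem}\label{thMinimax}
For all $n\ge1$, $d\ge2$, $2\le B<\infty$, and $0\le\ep\le\bar\ep<1/2$,
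$$
 c\left(\ep^2+\min\Bigl\{1,\sqrt{\frac dn},\frac{d^2}{n}\Bigr\}\right)\le\cR\le
 C\left(\ep^2+\min\Bigl\{1,\sqrt{\frac{d\ln B}{n}},\frac{d^2\ln(Bdn)}{n}\Bigr\}\right).
$$
The upper bound with the square root is attained by a uniformly chosen iterate of~\eqref{eqUpdate}. The one with the last term is attained by a randomized algorithm whose number of arithmetic operations is polynomial in $n$, $d$, and $\ln B$.
\end{theorem}

The proof is in Appendix~\ref{appMinimax}. For fixed $B$ and $d\le n\le d^3$, the one-pass update is thus optimal up to a constant factor.

\section{Conclusion}

We carried the robustness theory of GCP networks from the outputs at one input to the shared weights. With a conjugate output layer, the nonconvex Student's t loss has no equilibria far from the ground truth, for any inputs and any output outliers. The same inequality yields a one-pass update and the minimax rate for reconstructing the mean and the variance together.

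Some limitations remain. We do not prove that training finds features that express the ground truth. We keep $\alpha$ in a bounded interval. For fixed features, the sampling term in Theorem~\ref{thSample} is of order $d^3/n$ up to logarithms, and we do not know whether all empirical equilibria can achieve $d^2/n$. Finally, the results are theoretical, and we have not compared the two output layers experimentally.

\appendix

\section{Algorithm for fitting a conjugate output layer}\label{appAlgorithm}

Algorithm~\ref{algOnePass} is update~\eqref{eqUpdate} with $\alpha=1/2$. In this case $b=1$ and $\kappa=k(1/2)\approx0.37$.

\begin{algorithm}[h]
\caption{One-pass GCP fit of the mean and the variance}\label{algOnePass}
\begin{algorithmic}
\STATE {\bfseries Input:} samples $(x_t,y_t)_{t\le n}$, feature map $\phi$, bound $B$, learning rate $\eta$
\STATE $w_1\leftarrow0$, \ $S_1\leftarrow BI$
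\FOR{$t=1,\dots,n$}
\STATE $q\leftarrow S_t\phi(x_t)$, \ $s\leftarrow\phi(x_t)^\top q$, \ $e\leftarrow y_t-w_t^\top\phi(x_t)$
\STATE $w_{t+1}\leftarrow w_t+\eta\,\dfrac{2e}{e^2+s}\,q$, \qquad $S_{t+1}\leftarrow S_t+\eta\,\dfrac{e^2-s}{e^2+s}\,\dfrac{qq^\top}{s}$
\ENDFOR
\STATE Draw $t$ uniformly from $\{1,\dots,n\}$
\STATE {\bfseries Return:} $m(x)=w_t^\top\phi(x)$ and $V(x)=\phi(x)^\top S_t\phi(x)/k(1/2)$
\end{algorithmic}
\end{algorithm}

\section{Proof of Theorem~\ref{thEquilibria}}\label{appKey}

\subsection{Auxiliary inequalities}

We set $N:=2\alpha+1\ge2$ and $L:=|\mu|+|u-1|$. Since $b\ge1$, we have $|\psi|\le N/2$ and $-1\le\chi\le N-1$. We will use the relations
\begin{gather}
 |G|\le NL/2,\qquad D=1+u-2r\le2L,\qquad L\le3\sqrt D+D,\label{eqElem1}\\
 1+u\le8D+6\min\{1,r^2\}.\label{eqElem2}
\end{gather}
The first is immediate. For the second, $r\ge\sqrt u-|\mu|$ gives $D\le(\sqrt u-1)^2+2|\mu|\le|u-1|+2|\mu|$. The third follows from $|u-1|\le\mu^2+(r-1)^2+2|r-1|$. Finally, \eqref{eqElem2} follows from $1+u\le3+2D$ and $1\le2(r-1)^2+2\min\{1,r^2\}$.

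\subsection{Proof of Lemma~\ref{lKey}}

1. First, we bound $G$ from below for every $y$. Set
$$
 \tilde z:=\frac z{\sqrt b},\qquad a:=\frac\mu{\sqrt b},\qquad T:=1+a^2+r^2,\qquad W:=\frac{r^2+(\tilde z-a)^2}{1+\tilde z^2}.
$$
Since $(\tilde z-a)^2\le(1+a^2)(1+\tilde z^2)$ and $b\ge1$, we have
\begin{equation}\label{eqWT}
 0\le W\le T,\qquad D\le b\,(T-2r).
\end{equation}
We substitute
$$
 \mu\psi=\frac{Na\tilde z}{1+\tilde z^2},\qquad \chi=N-1-\frac N{1+\tilde z^2},\qquad u=a^2+r^2+(b-1)a^2
$$
into~\eqref{eqG} and use $W-1=(a^2+r^2-1-2a\tilde z)/(1+\tilde z^2)$. This gives the identity
$$
 2G=1+(N-1)(a^2+r^2)-NW+(b-1)a^2\chi.
$$
By Condition~\ref{condAlpha}, $0\le b-1\le N-2$. Together with $\chi\ge-1$, this yields
\begin{equation}\label{eqPointwise}
 2G\ \ge\ 1+a^2+(N-1)r^2-NW\ \ge\ T-NW.
\end{equation}

2. Next, we consider clean labels, and denote the expectation over $y\sim\cN(\mg,\Vg)$ by $\bbE_{\rm g}$. We have $\tilde z=a+r\zeta$, where $\zeta:=(y-\mg)/\sqrt{k\Vg}\sim\cN(0,1/k)$. By~\eqref{eqk}, $\bbE_{\rm g}[\zeta^2/(1+\zeta^2)]=1/N$. Let
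$$
 Q:=\frac{1+(a+r\zeta)^2}{1+\zeta^2},\qquad J:=\frac{ar(1-\zeta^2)+(r^2-1-a^2)\zeta}{1+\zeta^2}.
$$
Then $W=r^2/Q$. By the symmetry of $\zeta$, we have $N\bbE_{\rm g}Q=(N-1)(1+a^2)+r^2$, and hence $1+a^2+(N-1)r^2=N(T-\bbE_{\rm g}Q)$. The first inequality in~\eqref{eqPointwise} becomes
\begin{equation}\label{eqClean1}
 2\,\bbE_{\rm g}G\ge N\,\bbE_{\rm g}\bigl[T-Q-r^2/Q\bigr].
\end{equation}
Consider the positive definite matrix $\left(\begin{smallmatrix}1+a^2&ar\\ ar&r^2\end{smallmatrix}\right)$, which has trace $T$ and determinant $r^2$. In the orthonormal basis $(1,\zeta)/\sqrt{1+\zeta^2}$, $(-\zeta,1)/\sqrt{1+\zeta^2}$, it takes the form $\left(\begin{smallmatrix}Q&J\\ J&T-Q\end{smallmatrix}\right)$. Therefore $0<Q<T$ and $Q(T-Q)-J^2=r^2$, so that
\begin{equation}\label{eqClean2}
 T-Q-r^2/Q=J^2/Q\ge J^2/T.
\end{equation}
The mixed term in $J^2$ is odd in $\zeta$, and $k$ ranges over a compact subset of $(0,\infty)$. Hence
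$$
\begin{aligned}
 \bbE_{\rm g}J^2&=a^2r^2\,\bbE_{\rm g}\frac{(1-\zeta^2)^2}{(1+\zeta^2)^2}+(r^2-1-a^2)^2\,\bbE_{\rm g}\frac{\zeta^2}{(1+\zeta^2)^2}\\
 &\ge c\bigl(4a^2r^2+(r^2-1-a^2)^2\bigr)=c\,(T^2-4r^2)\ge c\,T(T-2r).
\end{aligned}
$$
Combining this with~\eqref{eqWT}, \eqref{eqClean1}, and~\eqref{eqClean2}, we obtain $\bbE_{\rm g}G\ge c_1D$.

3. Now we pass to $\pc$. This changes the expectation of a bounded function by at most $\ep$ times its oscillation. We apply this fact twice. For the function $G$, part~2 and~\eqref{eqElem1} give
\begin{equation}\label{eqNear}
 \bbE_{y\sim\pc}G\ge c_1D-\ep NL.
\end{equation}
For the function $W$, let $f$ be the density of $\zeta$. Then
$$
 \bbE_{\rm g}W=r^2\int\frac{(1+\zeta^2)f(\zeta)}{1+(a+r\zeta)^2}\,d\zeta\le\pi r\,\sup_\zeta\,(1+\zeta^2)f(\zeta)\le Cr.
$$
By~\eqref{eqWT}, $\bbE_{y\sim\pc}W\le Cr+\bar\ep T$. Setting $\gamma:=1-(2\bar\alpha+1)\bar\ep>0$, we obtain from~\eqref{eqPointwise}
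\begin{equation}\label{eqFar}
 2\,\bbE_{y\sim\pc}G\ge\gamma T-C_1r,
\end{equation}
where we may assume $C_1\ge1$.

4. Let $\rho:=\gamma/(2C_1)<1$. If $r\le\rho T$, then~\eqref{eqFar} and~\eqref{eqWT} give $\bbE_{y\sim\pc}G\ge\gamma T/4\ge\gamma D/(8\bar\alpha)$, which implies~\eqref{eqKey}.

If $r>\rho T$, then $r>\rho$ because $T\ge1$, and $T<\rho^{-2}$ because $r\le\sqrt T$. Hence $D\le C$, and $L\le C\sqrt D$ by~\eqref{eqElem1}. Now~\eqref{eqNear} yields
$$
 \bbE_{y\sim\pc}G\ge c_1D-C\ep\sqrt D\ge\frac{c_1}2D-C\ep^2\ge\frac{c_1}2D-C\rho^{-2}\ep^2\min\{1,r^2\}.
$$
This proves~\eqref{eqKey}. \qed

\subsection{Proof of Theorem~\ref{thEquilibria}}

Let $\theta$ be an equilibrium and $\theta_s=(w_s,S_s)$ the curve~\eqref{eqCurve}. We have $S_s\succeq(1-s)S+s\Sg$, and $|w_s|^2+\tr S_s$ is affine in $s$. Hence $\theta_s\in\Theta_B$. We take $\theta'=\theta_s$ in~\eqref{eqEquilibrium}, divide by $s$, and let $s\to0$. This gives $\bbE G\le0$. Applying Lemma~\ref{lKey} at each $x$, we obtain
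$$
 c_0\,\bbE_xD\le C_0\,\bbE_x\ep(x)^2.
$$
Item~1 follows from~\eqref{eqD} and~\eqref{eqHellinger}.

In item~2, the same argument gives $\bbE[VG]\le0$. All expectations exist because $G$ and $D$ are bounded for fixed $\theta,\thg$, while $V\le C\|S\||\phi|^2$. Multiplying~\eqref{eqKey} by $V$ and using $Vr^2=\Vg$, we obtain $c_0\bbE_x[VD]\le C_0\bbE_x[\ep(x)^2\Vg]$, which implies~\eqref{eqMainWeighted}. \qed

\section{Proof of Theorem~\ref{thSample}}\label{appSample}

1. Let $\tau=(v,\theta,\theta^*)$ range over the convex set $[-1,1]^P\times\Theta_B\times\Theta_B$. We define $\Delta,\mu,r,u,D,G$ with $\theta^*=(w^*,S^*)$ in place of $\thg$, and set
$$
 U:=\tr\bigl[S^{-1}(S^*+\Delta\Delta^\top)\bigr].
$$
For every $x$,
\begin{equation}\label{eqU}
 u=\frac{\phi^\top(S^*+\Delta\Delta^\top)\phi}{\phi^\top S\phi}\le U\le5B^2d.
\end{equation}
By~\eqref{eqElem1} and the bounds $D\le1+u$, $L\le2(1+u)$, we have $|G|\le C(1+U)$ and $G^2\le C(1+U)D$. Let $\bbE_n$ denote the average over the training set. For fixed $\tau$ and $s\ge1$, Bernstein's inequality shows that, with probability at least $1-e^{-s}$,
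\begin{equation}\label{eqBernstein}
 \bbE_nG\ge\bbE G-\sqrt{\frac{2s\,\bbE G^2}n}-\frac{C(1+U)s}{n}\ge\bbE G-\frac{c_0}2\bbE_xD-\frac{C(1+U)s}n.
\end{equation}

2. We make this uniform in $\tau$. Recall that $\kappa V=\phi^\top S\phi\ge|\phi|^2/B$ and $|\phi|\ge1$. Along any segment in $\tau$ traversed with unit speed in the maximum norm, Condition~\ref{condNetwork} and~\eqref{eqU} imply that
$$
 |\dot m|/\sqrt{\kappa V},\quad|\dot V|/V,\quad|\dot\alpha|,\quad|\mu|,\quad r,\quad|\dot\mu|,\quad|\dot r|
$$
are at most $(Bd)^C$ almost everywhere. Further, $\dot z=-\dot m/\sqrt{\kappa V}-z\dot V/(2V)$. The functions $(1+|z|)\partial_z\psi$, $(1+|z|)\partial_z\chi$, $\partial_\alpha\psi$, and $\partial_\alpha\chi$ are bounded. Hence $G$, $D$, and $U$ are $(Bd)^C$-Lipschitz in $\tau$, uniformly in $(x,y)$.

The set of all $\tau$ has a net of mesh $(Bd)^{-C}/n$ whose cardinality has logarithm at most $C(P+d^2)\ln(Bdn)$. We apply~\eqref{eqBernstein} on this net with $s=C(P+d^2)\ln(Bdn)+\ln(1/\delta)$ and take a union bound. Moving to the nearest point of the net changes $G$, $D$, and $U$ by at most $1/n$. Thus, if $C_*$ is large enough, then with probability at least $1-\delta$,
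\begin{equation}\label{eqUniform}
 \bbE_nG\ge\bbE G-\frac{c_0}2\bbE_xD-\frac\lambda2(1+U)\quad\text{for all }\tau.
\end{equation}
So far we have not used Condition~\ref{condTruth}.

3. Let $(v,\theta)$ be as in the theorem, and take $\theta^*=\thg$. On the exceptional set of inputs, $G-c_0D\ge-C(1+U)$. Elsewhere, Lemma~\ref{lKey} applies. For large $C_*$, we obtain
\begin{equation}\label{eqPopulation}
 \bbE G\ge c_0\bbE_xD-C_0\bbE_x\ep(x)^2-\frac\lambda2(1+U).
\end{equation}
The initial velocity of~\eqref{eqCurve} has Euclidean norm at most $8Bd$, and the derivative of $\ln\det S$ along it equals $U-d$. Therefore, \eqref{eqApproxEq} implies
\begin{equation}\label{eqStationary}
 \bbE_nG+\lambda(U-d)\le8\xi Bd.
\end{equation}
When we combine~\eqref{eqUniform}--\eqref{eqStationary}, the terms with $U$ cancel, leaving
$$
 \frac{c_0}2\bbE_xD\le C_0\bbE_x\ep(x)^2+\lambda(d+1)+8\xi Bd.
$$
This is the required bound. \qed

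\section{Proof of Theorem~\ref{thSpurious}}\label{appSpurious}

1. Let $f:=\ln g$. For both choices of $g$, the function $f$ maps $\bbR$ onto $\bbR$, with $f'>0$ and $f''\le0$. (The softplus is log-concave as the integral of the log-concave logistic function.) We write $w_1=R+\omega$ and $l_x:=f(s_0+s_1x)$. Up to a constant,
$$
 \ell=\ln\bigl(e^{l_x}+(y-m)^2\bigr)-l_x/2.
$$
For all labels at $x=0$ and for the outliers at $x=\pm1$, the residual is $Z-w_0-\omega x$ with $Z\sim\cN(0,1)$. For the clean labels at $x=\pm1$, it is $Z-w_0-\omega x-Rx$. In the latter case, the first and second derivatives of the logarithm with respect to $(w_0,\omega,s_0,s_1)$ are bounded on compact sets of parameters, uniformly in $Z$ and $R$, and tend to zero there as $R\to\infty$. By dominated convergence, $\nabla\bbE\ell$ converges locally in $C^1$ to the gradient of
$$
 \cL_\infty:=\sum_{x=-1}^1q_xF(w_0+\omega x,l_x)-\frac12\bbE_xl_x,\qquad F(m,l):=\bbE\ln\bigl(e^l+(Z-m)^2\bigr),
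$$
where $q_0=3/4$ and $q_{\pm1}=\ep/8$.

2. The function $F$ is even in $m$, and $F_{ll}>0$. The derivative $F_l(0,l)=\bbE[e^l/(e^l+Z^2)]$ increases from $0$ to $1$. Gaussian integration by parts gives $F_{mm}(0,l)=\bbE[2Z^2/(e^l+Z^2)]>0$. Since $q:=\sum_xq_x>1/2$, there is $s_*$ with $qF_l(0,f(s_*))=1/2$. By symmetry, $(w_0,\omega,s_0,s_1)=(0,0,s_*,0)$ is a critical point of $\cL_\infty$, and the Hessian there is diagonal with the entries
$$
 qF_{mm},\qquad\frac\ep4F_{mm},\qquad qF_{ll}(f')^2,\qquad\frac\ep4F_{ll}(f')^2+\frac14\Bigl(\ep F_l-\frac12\Bigr)f''.
$$
They are positive because $\ep F_l<1/2$ and $f''\le0$. A nondegenerate zero of a vector field persists under small $C^1$ perturbations. Hence, for large $R$, the loss has a critical point with positive definite Hessian that tends to $(0,0,s_*,0)$. This gives the asserted $m(\pm1)$ and $V(\pm1)$. The inputs $\pm1$ have total probability $1/4$, and on them $D\to\infty$ and $h^2\to1$. \qed

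\section{Proof of Theorem~\ref{thOnePass}}\label{appOnePass}

1. With $\Delta_t:=\wg-w_t$, we have
\begin{equation}\label{eqPhi}
 2\Phi_t=\tr\bigl[S_t^{-1}(\Sg+\Delta_t\Delta_t^\top)\bigr]-d+\ln\det S_t-\ln\det\Sg.
\end{equation}
For an invertible matrix $A$, the substitution $(w,S,\phi)\mapsto(Aw,ASA^\top,A^{-\top}\phi)$, applied also to $\thg$, preserves the predictions and $\Phi_t$ and commutes with~\eqref{eqUpdate}. To analyze one step, we may therefore assume that $S_t=I$ and that $\phi_t$ is a positive multiple of $e_1$. Omitting the index $t$ on the scalars, we have
$$
 w_{t+1}=w_t+\eta\psi e_1,\qquad S_{t+1}=I+\eta\chi e_1e_1^\top,\qquad(\Delta_t)_1=\mu,\qquad(\Sg)_{11}=r^2.
$$
Hence
$$
 2(\Phi_{t+1}-\Phi_t)=\ln(1+\eta\chi)+\frac{u-2\eta\mu\psi+\eta^2\psi^2}{1+\eta\chi}-u.
$$
Let $\eta\le1/2$. Then $\ln(1+\eta\chi)\le\eta\chi$ and $(1+\eta\chi)^{-1}\le1-\eta\chi+2\eta^2\chi^2$. The numerator equals $r^2+(\mu-\eta\psi)^2\ge0$, the scores $\psi,\chi$ are bounded, and $|\mu|\le1+u$. Thus, for every value of $y_t$,
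\begin{equation}\label{eqStep}
 \Phi_{t+1}-\Phi_t\le-\eta_tG_t+C\eta_t^2(1+u_t).
\end{equation}

2. We take the expectation over $y_t$, given the past and $x_t$, and apply Lemma~\ref{lKey} and~\eqref{eqElem2}. For sufficiently small $\eta_0$, the term $C\eta_t^2D_t$ is at most $c_0\eta_tD_t/2$. Since $\eta_t\le\eta$ in both items, we obtain
$$
 \bbE\Phi_{t+1}+\frac{c_0}2\bbE[\eta_tD_t]\le\bbE\Phi_t+C(\ep^2+\eta)\,\bbE\bigl[\eta_t\min\{1,r_t^2\}\bigr].
$$
All terms are nonnegative, and finite by induction. Summation gives
\begin{equation}\label{eqMaster}
 \sum_{t=1}^n\bbE[\eta_tD_t]\le C\Phi_1+C(\ep^2+\eta)\sum_{t=1}^n\bbE\bigl[\eta_t\min\{1,r_t^2\}\bigr].
\end{equation}
For $\eta_t=\eta$, this proves item~1.

3. Let $E_t$ be the expression in square brackets in item~2. If $V_t\le4R^2$, then $E_t\le CV_tD_t$ because clipping does not increase the error. If $V_t>4R^2$, then $r_t\le1/2$, so that $D_t\ge1/4$, while $E_t\le5R^2$. In both cases,
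$$
 E_t\le C\min\{V_t,R^2\}D_t=CR^2\eta_tD_t/\eta.
$$
Moreover, $\eta_tr_t^2\le\eta\Vg(x_t)/R^2$. Substituting these two bounds into~\eqref{eqMaster} proves item~2. \qed

\section{Proof of Theorem~\ref{thMinimax}}\label{appMinimax}

\subsection{The first upper bound}

For i.i.d.\ data, the weights used at step $t$ are independent of $x_t$. Hence, by~\eqref{eqHellinger}, the risk of a uniformly chosen iterate is at most $Cn^{-1}\sum_t\bbE D_t$. For $w_1=0$ and $S_1=BI$, formula~\eqref{eqPhi} gives
$$
 2\Phi_1=\frac{|\wg|^2+\tr\Sg}B-d+d\ln B-\ln\det\Sg\le2d\ln B.
$$
If $\eta:=\sqrt{d\ln B/n}\le\eta_0$, we apply~\eqref{eqOnePass}. Otherwise the bound follows from $h^2\le1$.

\subsection{The second upper bound}

We use Borell's lemma~\cite{Borell} in the following standard form. There is an absolute constant $C_2$ such that, for every log-concave probability measure $\Pi$, every affine map $F$, and every norm with $\bbE_\Pi\|F\|>0$,
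\begin{equation}\label{eqBorell}
 \bbE_\Pi\exp\frac{\|F\|}{C_2\,\bbE_\Pi\|F\|}\le2.
\end{equation}

1. Let $\cM$ be the image of $\Theta_B$ in the moment coordinates $\vartheta=(w,S+ww^\top)$. It is a convex body of dimension $p=d(d+3)/2$. Let $\Pi_1$ be uniform on $\cM$. At step $t$, before seeing $x_t$, we choose weights $\vartheta_t\in\cM$ such that
\begin{equation}\label{eqMean}
 |f(\vartheta_t)-\bbE_{\Pi_t}f|\le\frac{c_2}{n}\sqrt{{\rm Var}_{\Pi_t}f}\quad\text{for all affine functions }f,
\end{equation}
where $c_2$ is a small constant. For example, $\vartheta_t$ can be the mean of $\Pi_t$.

Given $(x_t,y_t)$, we regard $\mu,r,u,L,D,G$ as functions of $\vartheta\in\cM$, with $\vartheta_t$ as the fit and $\vartheta$ in place of the ground truth. Then $\mu$, $u$, and $G$ are affine, $\mu(\vartheta_t)=0$, and $u(\vartheta_t)=1$. The function $r=\sqrt{u-\mu^2}$ is concave, so $D=1+u-2r$ is convex. Hence $X_t:=G-c_0D/2$ is concave. We set
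$$
 \Pi_{t+1}(d\vartheta)\propto e^{\eta X_t(\vartheta)}\,\Pi_t(d\vartheta),
$$
where $\eta$ is a small constant. All the measures $\Pi_t$ are log-concave.

2. We claim that, for all $(x_t,y_t)$,
\begin{equation}\label{eqNormalizer}
 \bbE_{\Pi_t}e^{\eta X_t}\le1+1/n.
\end{equation}
In this part, expectations and variances are over $\Pi_t$. Since $u\ge0$, \eqref{eqBorell} gives $\sqrt{{\rm Var}\,u}\le C\bbE u$. By~\eqref{eqMean}, $|1-\bbE u|\le Cc_2\bbE u$, so that $\bbE u\le2$ for small $c_2$. Consequently, $\bbE\mu^2\le2$, $\bbE D\le3$, and $\bbE L\le5$. Applying~\eqref{eqMean} to $\mu$ and $u$, we also get $\bbE G\le Cc_2/n\le1/n$.

By~\eqref{eqElem1}, $|X_t|\le CL$ and $\bbE L\le3\sqrt{\bbE D}+\bbE D\le5\sqrt{\bbE D}$. The function $L$ is a norm of the affine map $(\mu,u-1)$. As $\bbE L\le5$, inequality~\eqref{eqBorell} implies, for small $\eta$,
$$
 \bbE\bigl[X_t^2e^{\eta|X_t|}\bigr]\le C\,\bbE\bigl[L^2e^{C\eta L}\bigr]\le C(\bbE L)^2\le C\,\bbE D.
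$$
Using $e^s\le1+s+s^2e^{|s|}$, we obtain
$$
 \bbE e^{\eta X_t}\le1+\frac\eta n-\frac{c_0\eta}2\bbE D+C\eta^2\bbE D.
$$
This proves~\eqref{eqNormalizer} for a sufficiently small constant $\eta\le1$.

3. Multiplying the inequalities~\eqref{eqNormalizer}, we get $\bbE_{\Pi_1}\exp(\eta\sum_tX_t)\le e$. By~\eqref{eqU}, $|X_t|\le\Lambda:=CB^2d$ on $\cM$. Let $\vartheta_{\rm g}$ correspond to $\thg$, and let $s:=1/(n\Lambda)$. The set $(1-s)\vartheta_{\rm g}+s\cM$ has $\Pi_1$-measure $s^p$. On this set, concavity gives $X_t\ge X_t(\vartheta_{\rm g})-2/n$. Therefore,
$$
 \eta\sum_{t=1}^nX_t(\vartheta_{\rm g})\le3+p\ln(n\Lambda).
$$
We take the expectation over the data. By Lemma~\ref{lKey}, $\bbE X_t(\vartheta_{\rm g})\ge\frac{c_0}2\bbE D_t-C_0\ep^2$. Thus
$$
 \frac1n\sum_{t=1}^n\bbE D_t\le C\Bigl(\ep^2+\frac{d^2\ln(Bdn)}n\Bigr),
$$
and a uniformly chosen $\vartheta_t$ has the required risk.

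4. It remains to compute $\vartheta_t$. Condition~\eqref{eqMean} says that $\vartheta_t$ is within $c_2/n$ of the mean of $\Pi_t$ in the Mahalanobis norm. By Markov's inequality, the average of $Cpn^4$ independent draws from $\Pi_t$ satisfies it with probability at least $1-n^{-2}$. The body $\cM$ contains the ball of radius $1/4$ about $(0,I)$ and has diameter at most $CBd$. The log-density of $\Pi_t$ is explicit up to a constant, is concave, and has oscillation at most $2n\Lambda$. By the homothety argument of part~3, the set where the density is within a constant factor of its maximum contains a ball of radius $c/(n\Lambda)$. Log-concave densities can be optimized, rounded, and sampled to total variation accuracy $\delta$ in time polynomial in the dimension, $1/\delta$, and the logarithm of the ratio of these outer and inner radii~\cite{LV}.

With an inverse polynomial $\delta$, condition~\eqref{eqMean} therefore holds at all steps with probability $1-O(1/n)$, at a cost polynomial in $n$, $d$, and $\ln B$. On this event, the algorithm coincides with the one that substitutes the exact mean whenever~\eqref{eqMean} fails, to which parts~1--3 apply. Since $h^2\le1$, the two risks differ by $O(1/n)$.

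\subsection{The lower bound}

1. For the term $\ep^2$, let $\phi\equiv e_1$ and $\wg=0$. Let $p_0,p_1$ be the ground truth densities for $\Sg=I$ and $\Sg=(1+\ep)I$. By Pinsker's inequality, $\TV(p_0,p_1)\le\ep$, so the function $(1-\ep)\max\{p_0,p_1\}$ has integral at most one. Any density above it has the form~\eqref{eqHuber} for both $p_0$ and $p_1$. Since $h^2(p_0,p_1)\ge c\ep^2$, we obtain $\cR\ge c\ep^2$. This is the argument of~\cite{CGR}.

2. For the sampling term, we take $\po=\pg$ and $\wg=0$. Fix an integer $1\le j\le d/2$. Choose $\lfloor d/(2j)\rfloor$ disjoint blocks of $2j$ coordinates, and split each block into two halves. Call $\{i,l\}$ an {\em edge} if $i$ and $l$ lie in different halves of the same block. The number of edges is $M=\lfloor d/(2j)\rfloor j^2\ge dj/4$. We let $\phi=(e_i+e_l)/\sqrt2$ for a uniformly chosen edge.

For $\omega\in\{\pm1\}^M$, let $E_\omega$ be the symmetric matrix with the entries $\omega_{il}$ on the edges and zeros elsewhere. There is an absolute constant $C_3\ge1$ such that at least $3/4$ of all $j\times j$ sign matrices have operator norm at most $C_3\sqrt j$~\cite[Theorem~4.4.5]{Vershynin}. The number of blocks is at most $M$, so at least $(3/2)^M$ vectors $\omega$ satisfy $\|E_\omega\|\le C_3\sqrt j$. A Hamming ball of radius $M/20$ has at most $e^{M/5}$ points, and $\ln(3/2)>2/5$. Hence we can greedily select a set $\Omega$ of at least $e^{M/5}$ such vectors with pairwise distances greater than $M/20$.

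3. For $\omega\in\Omega$, set
$$
 \Sg=I+\gamma E_\omega,\qquad\gamma^2:=\min\Bigl\{\frac1{4C_3^2j},\ \frac{c_3M}n\Bigr\}.
$$
Then $\Sg\succeq I/2$ and $\tr\Sg=d$, so $\thg\in\Theta_B$. On the edge $\{i,l\}$, we have $\kappa\Vg=1+\gamma\omega_{il}$. The squared Hellinger distance between the two possible Gaussians on an edge is $1-(1-\gamma^2)^{1/4}\ge\gamma^2/4$. Thus distinct elements of $\Omega$ are at squared distance at least $\gamma^2/80$ in the metric $(\bbE_xh^2)^{1/2}$. The KL divergence between the corresponding laws of the training set is at most $Cn\gamma^2\le Cc_3M$, which is less than $\frac1{10}\ln|\Omega|$ for small $c_3$. Fano's method~\cite[Theorem~2.5]{Tsybakov}, or the two-point bound~\cite[Theorem~2.2]{Tsybakov} if $|\Omega|=2$, gives
$$
 \cR\ge c\gamma^2\ge c\min\Bigl\{\frac1j,\frac{dj}n\Bigr\}.
$$
We choose $j=\min\{\lceil\sqrt{n/d}\,\rceil,\lfloor d/2\rfloor\}$. Then $1/j\ge\frac12\min\{1,\sqrt{d/n}\}$ and $dj/n\ge\min\{\sqrt{d/n},d^2/(3n)\}$. Together with part~1, this proves the lower bound. \qed

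\end{document}
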